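\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\VIF}{\mathrm{VIF}}

\title{Relative Weights Are Asymptotically Minimax among\\ Reallocations of Johnson's Orthogonal Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative importance analysis divides the explained variance of a linear model among its $p$ predictors. Relative Weights (RW), the Green--Carroll--DeSarbo measure (GCD), and the recent bias-corrected measures GCD-MAP and GCD-SK all approximate General Dominance (GD) by reallocating the squared correlations between the response and Johnson's orthogonal predictors. We determine how far this approach can be taken in the worst case. The \textit{risk} of a measure is its squared distance from GD, averaged over uniformly distributed response directions and scaled so that the equal split has worst-case risk $1-1/p$. We prove that RW has risk at most $1$ for every positive-definite predictor correlation matrix. We then construct correlation matrices on which every reallocation rule, linear or not, has risk at least $1-O(\log p/\sqrt p)$ and an expected Kendall correlation with GD that tends to zero. RW is therefore asymptotically minimax among these rules. In contrast, the worst-case risk is $p/2+O(1)$ for GCD and tends to $2$ for both corrections. Alternating projections never increase the risk of GCD, whereas Sinkhorn--Knopp scaling, run to convergence, can raise it from near $0$ to near $1$. The examples are extremely ill-conditioned, and we show that the lower bound requires this.
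\end{abstract}

\section{Introduction}
Relative importance (RI) analysis asks how much of the explained variance of a response should be credited to each of several correlated predictors. The usual benchmark is General Dominance (GD)~\citep{budescu1993,azen2003}, which is the Shapley value~\citep{shapley1953} of the coefficient of determination. Its definition involves exponentially many sub-models, so applied work often relies on a cheaper substitute.

The most common substitutes are \textit{Orthogonalization-Reallocation Measures} (ORMs)~\citep{chang2025}. They replace the predictors by the closest orthonormal set~\citep{johnson1966}, square the correlations of that set with the response, and hand these squares back to the original predictors. Relative Weights (RW)~\citep{genizi1993,johnson2000} and the Green--Carroll--DeSarbo measure (GCD)~\citep{green1978} differ only in the last step. \citet{chang2026} recently improved this step. They traced the a priori bias of GCD to the row-sums of its reallocation matrix and removed it by the Method of Alternating Projections (MAP) or the Sinkhorn--Knopp (SK) algorithm. On the strength of simulations with $p\le10$, they recommend GCD-SK over RW when the first principal component is dominant.

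Little has been proved about the accuracy of these measures. RW and GCD agree with GD for two predictors~\citep{thomas2014,chang2025}. \citet{chang2026} compute the expected importance under any reallocation matrix and give closed forms under compound symmetry. For general correlation structures, the evidence known to us is numerical~\citep{johnson2000,lebreton2004,chang2025}. It does not tell us how wrong a bias-free measure can be, or how much a better reallocation could still gain.

We answer both questions in the worst case over correlation matrices, using the response model of \citet{chang2026} and a scaled mean squared error that we call the risk. There are three contributions:
\begin{itemize}
\item We prove that the risk of RW is at most $1$, for every $p$ and every positive-definite correlation matrix.
\item We construct explicit correlation matrices on which every reallocation of Johnson's orthogonal predictors has risk at least $1-O(\log p/\sqrt p)$. The bound covers nonlinear rules with unlimited computation. No reallocation can therefore improve on the worst case of RW by more than a vanishing amount. We also determine, up to doubly logarithmic factors, how the best attainable worst case approaches $1$ as the condition number grows.
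\item We show that double stochasticity lowers the worst-case risk of GCD from $p/2+O(1)$ to $2-o(1)$, which is twice the optimum. MAP never increases the risk. SK can do so substantially, but only if the average row-sum bias times the logarithm of the largest Variance Inflation Factor (VIF) is not small.
\end{itemize}

Section~\ref{sec:measures} fixes notation for GD and the ORMs. Section~\ref{sec:risk} states the results and their practical implications, and Section~\ref{sec:discussion} discusses their scope. The proofs are collected in Appendix~\ref{app}.

\section{Relative Importance Measures}\label{sec:measures}
Let $X$ be a standardized predictor matrix of full column rank, with correlation matrix $\Sigma=X^\top X$, and let $Z=X\Sigma^{-1/2}$ be Johnson's minimal transformation. We use the columns of $Z$ as coordinates on the predictor space. The $j$-th orthogonal predictor is then the coordinate vector $e_j$, and the $i$-th original predictor is the unit vector $x_i=\Sigma^{1/2}e_i$. We write
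\[
\Sigma^{1/2}=(\ell_{ij}),\qquad \Gamma=\Sigma^{-1/2}=(\gamma_{ij}),\qquad \VIF_j=(\Sigma^{-1})_{jj}.
\]
All importance values are divided by the full-model $R^2$. A response $y$ therefore enters only through the unit vector $u=Z^\top y/\|Z^\top y\|$. The symbols $1_p$ and $J_p$ denote the all-ones vector and matrix.

\subsection{General Dominance}
For $S\subseteq P=\{1,\ldots,p\}$, let $\Pi_S$ be the orthogonal projection onto the span of $\{x_i:i\in S\}$. The normalized $R^2$ of this sub-model is $u^\top\Pi_Su$. Enter the predictors in a uniformly random order, and let $g_i$ be the normalized residual of $x_i$ on its predecessors. Entering $x_i$ adds $g_ig_i^\top$ to the projection, so its GD value is
\begin{equation}\label{eq:GD}
D_i=u^\top M_iu,\qquad M_i=\E[g_ig_i^\top].
\end{equation}
Each $M_i$ is positive semidefinite with trace one, and $\sum_iM_i=I_p$.

\subsection{Orthogonalization-Reallocation Measures}
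The importance vector of the orthogonal predictors is $\eta=(u_1^2,\ldots,u_p^2)^\top$. An ORM based on $Z$ reports $A\eta$, where the reallocation matrix $A=(a_{ij})$ depends only on $\Sigma$.

\paragraph{Reallocation Methods} We consider the following choices.
\begin{itemize}
\item The identity $A=I_p$ gives the measure $w^2$ of \citet{johnson1966}, and $A=J_p/p$ gives the equal split.
\item $\mathrm{CorPA}_{ij}=\ell_{ij}^2$ gives RW. This matrix is doubly stochastic.
\item $\mathrm{RegPA}_{ij}=\gamma_{ij}^2/\VIF_j$ gives GCD. This matrix is column-stochastic.
\item $\mathrm{GDA}_{ij}=(M_i)_{jj}$ is the GD-based benchmark of \citet{chang2025}. It is doubly stochastic, and we abbreviate it to $G$.
\end{itemize}

\paragraph{Bias Corrections} GCD-MAP starts from RegPA and alternates Euclidean projections onto the column-stochastic and row-stochastic matrices. GCD-SK alternately rescales the columns and rows of RegPA to sum to one. Throughout, both names refer to the doubly stochastic limits of these iterations.

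\paragraph{General Rules} A \textit{reallocation rule} is any measurable function $\hat D(\Sigma,\eta)$ with values in $\mathbb R^p$. It need not be linear, nonnegative, or cheap to compute. This class contains all the measures above, as well as any procedure that chooses among them after seeing $\Sigma$ and $\eta$.

\section{The Worst-Case Risk of Reallocation}\label{sec:risk}
We first split the error of an ORM into a part that reallocation can remove and a part that it cannot. We then bound the total error of RW and construct correlation structures on which the irreducible part nearly equals this bound. The same structures reveal the worst-case behavior of the two corrections.

\subsection{Characterization of the Risk}
As in \citet{chang2026}, we hold $\Sigma$ fixed and draw $u$ uniformly from the unit sphere. The \textit{risk} of a measure $\hat D$ is
\begin{equation}\label{eq:risk}
\R(\hat D)=\frac{p+2}{2}\,\E\|\hat D-D\|^2 .
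\end{equation}
This is $p(p+2)/2$ times the expected square of the root mean square error used in their simulations. For an ORM we also write $\R(A)$. The \textit{worst-case risk} is the supremum of $\R$ over positive-definite $p\times p$ correlation matrices. Define
\[
s=\frac1p\sum_{i=1}^p\|M_i\|_F^2\le1,\qquad \R_*=s-\frac1p\|G\|_F^2 .
\]

\begin{proposition}[Risk decomposition]\label{prop:decomp}
A reallocation matrix $A$ with row-sums $r=A1_p$ satisfies
\begin{equation}\label{eq:decomp}
\R(A)=\R_*+\frac1p\|A-G\|_F^2+\frac1{2p}\|r-1_p\|^2 .
\end{equation}
Every reallocation rule has risk at least $\R_*$. The equal split has risk $s-1/p$, and every doubly stochastic matrix has risk at most $2$.
\end{proposition}

Appendix~\ref{app:decomp} contains the short proof. The last term of Eq.~\eqref{eq:decomp} is the a priori bias, and the middle term is the distance from GDA. Both vanish at $A=G$, so GDA is optimal among all rules at every $\Sigma$. The floor $\R_*$ is the cost of discarding the signs of $u_1,\ldots,u_p$.

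\subsection{A Uniform Bound for Relative Weights}
Double stochasticity alone guarantees a risk of at most $2$, and we show below that this guarantee is sharp. RW satisfies a bound half as large.

\begin{proposition}[Risk of RW]\label{prop:RW}
For every $p$ and every positive-definite correlation matrix, $\R(\mathrm{RW})\le1$.
\end{proposition}

The proof is in Appendix~\ref{app:RW}. By Eq.~\eqref{eq:decomp}, the claim is equivalent to
\begin{equation}\label{eq:RWgoal}
\sum_{i,j}\ell_{ij}^2\bigl(\ell_{ij}^2-2G_{ij}\bigr)\le p(1-s).
\end{equation}
The right side is the total variance of the matrices $g_ig_i^\top$ across orders of entry. A term on the left is positive only if GD gives $x_i$ less than half the credit for $e_j$ that $x_i$ earns by entering first. Order then matters, which forces some variance. The proof divides the total variance among the pairs $(i,j)$ and shows that each share covers the corresponding term.

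\subsection{Chained Clusters as a Least Favorable Structure}
Our examples consist of $m$ clusters, each containing $k$ nearly identical predictors. The small contrasts within successive clusters live on widely separated scales, and neighboring clusters are coupled by a \textit{link matrix} $B$.

Let $k$ be an odd prime, $m\ge2$, $p=mk$, and $0<\delta\le1/p$. Let $B$ be a real $k\times k$ circulant matrix with $B1_k=0$ and $\|B\|_{\op}=1$. Put $H=I_k-J_k/k$ and $\Delta=\diag(\delta^{-2},\delta^{-4},\ldots,\delta^{-2m})\otimes I_k$. Let $U$ be the $m\times m$ shift with $Ue_l=e_{l+1}$ for $l<m$ and $Ue_m=0$. Define
\begin{align}
\Gamma_0&=\Delta\left[I_m\otimes H+\delta\,U\otimes B+\delta\,U^\top\otimes B^\top\right]\Delta,\nonumber\\
\Sigma&=(\Gamma_0^+)^2+\diag(1-\theta_1,\ldots,1-\theta_m)\otimes J_k .\label{eq:chain}
\end{align}
Here $\Gamma_0^+$ is the Moore--Penrose inverse, and $\theta_l$ is the common diagonal entry of $(\Gamma_0^+)^2$ in cluster $l$. We use three links:
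\begin{enumerate}
\item The \textit{centering link} $B=H$, with $\delta=1/p$.
\item The \textit{Paley link} $B_{ab}=\chi(a-b)/\sqrt k$, with $\delta=1/p$, where $\chi$ is the Legendre symbol modulo $k$. This classical matrix satisfies $B1_k=0$ and $B^\top B=H$~\citep{paley1933}.
\item The \textit{Laplacian link} $B=(K/\|K\|_{\op})^n$, where $K$ is the Laplacian of the $k$-cycle. Given $k$ and $m$, we take $n$ sufficiently large and then $\delta$ sufficiently small.
\end{enumerate}

\begin{proposition}[Risks under chained clusters]\label{prop:chain}
Equation~\eqref{eq:chain} defines a positive-definite correlation matrix. Its largest eigenvalue lies in $[3k/4,k]$, and its condition number is at most $4k\delta^{-8m}$. Let
\[
\varepsilon=2h_p\left(\frac1k+\frac1m\right),\qquad h_p=\sum_{j=1}^p\frac1j .
\]
Along any sequence with $\varepsilon\to0$, the risks converge to the values in Table~\ref{tab:chain}. For the Paley link, $\R_*\ge1-8\varepsilon$, and the expected Kendall's $\tau$ between $\hat D$ and $D$ tends to zero uniformly over reallocation rules $\hat D$.
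\end{proposition}

\begin{table}[ht]
\centering
\caption{Limiting risks under chained clusters.}\label{tab:chain}
\begin{tabular}{|l|c|c|c|c|}\hline
Link & GDA ($\R_*$) & RW & GCD and GCD-MAP & GCD-SK and $w^2$\\ \hline
Centering & 0 & 1 & 2 & 2\\ \hline
Paley & 1 & 1 & 1 & 2\\ \hline
Laplacian & 0 & 0 & 0 & 1\\ \hline
\end{tabular}
\end{table}

The proof is in Appendix~\ref{app:chain}. With the Paley link, the GD value of a typical predictor is close to the square of a signed sum of $k$ coordinates of $u$, with weights of nearly equal size. These coordinates belong to the \emph{next} cluster. Their squares carry almost no information about the signed sum, so no rule can recover GD.

\begin{corollary}[Asymptotic minimaxity of RW]\label{cor:minimax}
There is an absolute constant $C$ such that, for all $p\ge2$,
\[
1-\frac{C\log p}{\sqrt p}\;\le\;\sup_\Sigma\R_*\;=\;\inf_{\hat D}\,\sup_\Sigma\R(\hat D)\;\le\;\sup_\Sigma\R(\mathrm{RW})\;\le\;1,
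\]
where the infimum is over all reallocation rules.
\end{corollary}

\begin{corollary}[Worst-case risks of the other measures]\label{cor:others}
As $p\to\infty$, the worst-case risk of GCD is $p/2+O(1)$. The worst-case risks of GCD-MAP, GCD-SK, and $w^2$ all tend to $2$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cors}. Removing the a priori bias thus improves the worst case of GCD by a factor of about $p/4$. Even so, both corrections have asymptotically the largest worst-case risk that a doubly stochastic matrix can have, while RW has the smallest.

\subsection{Effect of the Bias Corrections}
The two corrections have the same limiting worst case, but Table~\ref{tab:chain} shows that they can act very differently on a given $\Sigma$. With the Laplacian link, SK raises the risk from near $0$ to near $1$. With the Paley link, it turns an asymptotically optimal reallocation into an asymptotically worst doubly stochastic one. The next result limits when this can happen.

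\begin{proposition}[Effect of MAP and SK]\label{prop:corr}
Let $r$ be the vector of row-sums of RegPA, and let $\bar b=\|r-1_p\|_1/p$. For every positive-definite correlation matrix,
\begin{align*}
\R(\text{\rm GCD-MAP})&\le\R(\mathrm{GCD})-\frac1{2p}\|r-1_p\|^2,\\
\sqrt{\R(\text{\rm GCD-SK})}&\le\sqrt{\R(\mathrm{GCD})}+\frac12\sqrt{\bar b\,\log\VIF_{\max}} .
\end{align*}
\end{proposition}

The proof is in Appendix~\ref{app:corr}. Under chained clusters $\bar b\le10/m$, so the factor involving $\VIF_{\max}$ cannot be replaced by a constant. Almost all of the bias sits in the first and last clusters, yet removing it by rescaling changes the allocation along the whole chain. The stability of matrix scaling in other settings is studied by \citet{he2026} and \citet{malavolta2026}.

\subsection{The Role of Conditioning}
The condition numbers of our examples grow rapidly with $m$. No well-conditioned example can give the same lower bound.

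\begin{proposition}[Dependence on the condition number]\label{prop:cond}
If the condition number of $\Sigma$ is at most $\kappa$, then
\[
\R_*\le1-\frac{3}{4(1+\log\kappa)} .
\]
Conversely, there is an absolute constant $C$ such that, for all sufficiently large $\kappa$, some correlation matrix with condition number at most $\kappa$ has $\R_*\ge1-C(\log\log\kappa)^2/\log\kappa$.
\end{proposition}

The proof is in Appendix~\ref{app:cond}. In particular, a floor of $1-\epsilon$ requires a condition number that is exponential in $1/\epsilon$.

\subsection{Practical Implications}
The results add three points to the empirical guidelines of \citet{chang2026}.
\begin{enumerate}
\item \textit{The thresholds are not guarantees for large $p$.} Those guidelines, which their authors restrict to the simulated range, favor GCD-SK when the largest eigenvalue satisfies $\lambda_1/\sqrt p\ge1.5$ and $\VIF_{\max}/p\ge4$. All three of our examples lie in this region when $k\ge2\sqrt p$. Direct sums of many copies drive both diagnostics to zero while leaving $\R_*$ and the risk of GCD-SK unchanged.
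\item \textit{The SK correction can be checked in advance.} The quantity $\bar b\log\VIF_{\max}$ is available without computing GD. When it is small, Proposition~\ref{prop:corr} rules out substantial harm.
\item \textit{A substantially better worst case requires more information than $\eta$.} One option is to orthogonalize by Gram--Schmidt in a random order and report $\frac12(g_i^\top u)^2+\frac1{2p}$. Put $W_i=g_ig_i^\top-I_p/p$. By Eq.~\eqref{eq:moment} below, the risk averaged over the order is
\[
\frac1p\sum_i\E\left\|\tfrac12W_i-\E W_i\right\|_F^2=\frac1{4p}\sum_i\E\|W_i\|_F^2=\frac14\left(1-\frac1p\right)
\]
for every $\Sigma$. This is permutation sampling~\citep{castro2009} with a single draw, combined with the constant-risk shrinkage of \citet{hodges1950}.
\end{enumerate}

\section{Discussion and Conclusion}\label{sec:discussion}
Work on ORMs has largely kept Johnson's transformation fixed and refined the reallocation. We have found the asymptotic worst-case limit of this approach under uniformly distributed responses, and RW already attains it. In this sense RW matches the computationally expensive benchmark GDA, while the worst-case risks of the corrected versions of GCD are twice as large. The limit itself is weak, since the equal split attains it too. On the least favorable structures, Johnson's squared correlations say almost nothing about GD.

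These conclusions do not contradict the simulations in which GCD-SK performs well. Our lower bounds are asymptotic in $p$ and use highly ill-conditioned matrices, and our statements about SK concern its limit rather than a fixed number of iterations. The upper bounds hold for every $p$. The exact minimax risk at small $p$ remains open, as does the best worst-case risk when the orthogonalization may also be chosen. The random-order measure above shows that the latter is less than $1/4$.

\appendix
\section{Technical Derivations and Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:decomp}}\label{app:decomp}
\begin{proof}
For a symmetric matrix $W$ and $u$ uniform on the sphere,
\begin{equation}\label{eq:moment}
\E(u^\top Wu)^2=\frac{2\|W\|_F^2+(\tr W)^2}{p(p+2)} .
\end{equation}
Let $N_i=\diag(a_{i1},\ldots,a_{ip})$. Taking $W=N_i-M_i$ gives
\begin{equation}\label{eq:frob}
\R(A)=\frac1p\sum_i\|N_i-M_i\|_F^2+\frac1{2p}\|r-1_p\|^2 .
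\end{equation}
The diagonal entries contribute $\|A-G\|_F^2/p$ to the first term, and the off-diagonal entries contribute $\R_*$. This proves Eq.~\eqref{eq:decomp}.

Given $\eta$, the signs of the $u_j$ are independent and uniform. Hence $\E[D\mid\eta]=G\eta$, and this conditional mean minimizes the risk among functions of $\eta$. For the equal split, $\|I_p/p-M_i\|_F^2=\|M_i\|_F^2-1/p$. If $A$ is doubly stochastic, then $N_i$ and $M_i$ are positive semidefinite with trace one, so $\|N_i-M_i\|_F^2\le2$.
\end{proof}

\subsection{Identities for Random Orders}
We use the arrival-time representation of the Shapley value due to \citet{owen1972}. Let $t_1,\ldots,t_p$ be independent and uniform on $(0,1)$, and let $S_t=\{i:t_i\le t\}$. For a matrix-valued set function $F$, put
\[
F_i(t)=\E\bigl[F(S_t\cup\{i\})-F(S_t\setminus\{i\})\bigr].
\]
The Shapley values of $F$ are $\int F_i(t)\,dt$, where all integrals run over $(0,1)$. For $F(S)=\Pi_S$ we write $M_i(t)$, so that $M_i=\int M_i(t)\,dt$.

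Let $\omega(t,t')=\min(t,t')-tt'$. The set $S_t\setminus\{i\}$ is independent of $t_i$, and therefore
\begin{equation}\label{eq:cov}
\E\bigl[F(S_t)(\mathbf 1_{i\in S_{t'}}-t')\bigr]=\omega(t,t')F_i(t).
\end{equation}
The constant $1$ and the variables $(\mathbf 1_{i\in S_t}-t)/\sqrt{t(1-t)}$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\E\|F(S_t)\|_F^2\ge\|\E F(S_t)\|_F^2+t(1-t)\sum_i\|F_i(t)\|_F^2 .
\end{equation}
For a real set function $f$ vanishing at $\varnothing$ and $P$, define
\[
\I[f]=\int\frac{\E f(S_t)}{t(1-t)}\,dt .
\]
This is a weighted sum over subsets, with the weights in the least-squares characterization of the Shapley value~\citep{charnes1988}. It is invariant under $S\mapsto S^c$. Its total weight is $\sum_{j=1}^{p-1}p/(j(p-j))\le2h_p$.

\begin{lemma}\label{lem}
Let $Y_S=\Pi_S-\sum_{i\in S}M_i$, and let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product.
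\begin{enumerate}
\item[(a)] There is a function $\varrho$ with $\int\varrho=p(1-s)$ such that
\[
\E\langle Y_{S_t},Y_{S_{t'}}\rangle=\tfrac12\,\omega(t,t')\bigl(\varrho(t)+\varrho(t')\bigr).
\]
In particular, $\I[\|Y_S\|_F^2]=p(1-s)$.
\item[(b)] For every orthonormal basis $q_1,\ldots,q_p$,
\[
\sum_i(1-q_i^\top M_iq_i)=\I\Bigl[\sum_{i\in S}\|(I_p-\Pi_S)q_i\|^2\Bigr].
\]
\item[(c)] Let $\Pi_S^*$ project onto the span of the columns of $\Gamma$ indexed by $S$. The Shapley values of $S\mapsto\Pi_S^*$ are $M_1,\ldots,M_p$, and (b) also holds with $\Pi_S^*$ in place of $\Pi_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $Y_{S_t}=(\Pi_{S_t}-tI_p)-\sum_i(\mathbf 1_{i\in S_t}-t)M_i$. The projections $\Pi_{S_t}$ are nested and have trace $|S_t|$, so
\[
\E\langle\Pi_{S_t}-tI_p,\;\Pi_{S_{t'}}-t'I_p\rangle=p\,\omega(t,t').
\]
Evaluating the other three terms by Eq.~\eqref{eq:cov} gives the identity with
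\[
\varrho(t)=p-2\sum_i\langle M_i(t),M_i\rangle+\sum_i\|M_i\|_F^2 .
\]

(b) By Eq.~\eqref{eq:cov}, the expectation of $|S_t|-\sum_{i\in S_t}q_i^\top\Pi_{S_t}q_i$ equals $tp-t^2p-t(1-t)\sum_iq_i^\top M_i(t)q_i$. Divide by $t(1-t)$ and integrate.

(c) Since $\Gamma\Sigma^{1/2}=I_p$, we have $\Pi_S^*=I_p-\Pi_{S^c}$. The increments of $\Pi^*$ along an order are thus the increments of $\Pi$ along the reversed order, and the Shapley values agree. The proof of (b) applies unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:RW}}\label{app:RW}
\begin{proof}
We prove Eq.~\eqref{eq:RWgoal}. Write $\sigma=1-2t$ and $\bar Y_t=\E Y_{S_t}=\E\Pi_{S_t}-tI_p$.

\paragraph{A lower bound for the total variance.}
Since $\int\omega(t,t')\,dt'=t(1-t)/2$, Lemma~\ref{lem}(a) and Jensen's inequality give
\[
\int4t(1-t)\varrho(t)\,dt=8\,\E\Bigl\|\int Y_{S_t}\,dt\Bigr\|_F^2\ge8\Bigl\|\int\bar Y_t\,dt\Bigr\|_F^2 .
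\]
The same lemma with $t'=t$, together with Eq.~\eqref{eq:bessel}, gives
\[
\varrho(t)\ge\frac{\|\bar Y_t\|_F^2}{t(1-t)}+\sum_i\|M_i(t)-M_i\|_F^2 .
\]
Because $4t(1-t)+\sigma^2=1$, it follows that
\begin{equation}\label{eq:budget}
p(1-s)\ge8\Bigl\|\int\bar Y_t\,dt\Bigr\|_F^2+\int\sigma^2\frac{\|\bar Y_t\|_F^2}{t(1-t)}\,dt+\sum_i\int\sigma^2\|M_i(t)-M_i\|_F^2\,dt .
\end{equation}

\paragraph{Division among pairs.}
The vector $(I_p-\Pi_{S_t})x_i$ vanishes if $i\in S_t$, and otherwise it equals $(\Pi_{S_t\cup\{i\}}-\Pi_{S_t\setminus\{i\}})x_i$. Taking expectations gives
\[
\bar Y_tx_i=(1-t)\bigl(I_p-M_i(t)\bigr)x_i .
\]
For each pair with $\ell_{ij}\ne0$, define $\psi=\psi_{ij}$ by $e_j^\top(I_p-M_i(t))x_i=\ell_{ij}\psi(t)$, and let $\bar\psi=\int\psi$.

The $x_i$ are unit vectors and $\sum_i\ell_{ij}^2=1$, so every matrix $W$ satisfies
\[
\|W\|_F^2=\sum_j\|W^\top e_j\|^2\ge\sum_{i,j}\ell_{ij}^2\,(e_j^\top Wx_i)^2 .
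\]
Apply this to the first two terms of Eq.~\eqref{eq:budget}. In the $i$-th summand of the third term, use $\|W\|_F^2\ge\sum_j(e_j^\top Wx_i)^2$. We obtain $p(1-s)\ge\sum_{\ell_{ij}\neq0}\ell_{ij}^4\,\mathcal E_{ij}$, where
\[
\mathcal E_{ij}=8\Bigl(\int(1-t)\psi\Bigr)^2+\int\sigma^2\,\frac{1-t}{t}\,\psi^2+\frac1{\ell_{ij}^2}\int\sigma^2(\psi-\bar\psi)^2 .
\]
Fix a pair and put $c=\ell_{ij}^2\in(0,1]$. It now suffices to show that
\begin{equation}\label{eq:local}
\mathcal E_{ij}+2G_{ij}/c\ge1 .
\end{equation}

\paragraph{The inequality for one pair.}
Let $\mu(t)=0.7(1+\sigma)+0.6\sigma^2$. This function takes values in $[0,2]$ and satisfies
\[
\int\mu=\frac9{10},\qquad\int\mu^2=\frac{377}{375},\qquad\int\mu(2-\mu)=\frac{298}{375}.
\]
Completing squares, with $1+\sigma=2(1-t)$, gives
\begin{align*}
8\Bigl(\int(1-t)\psi\Bigr)^2&\ge1.4\int(1+\sigma)\psi-0.245,\\
\frac{1-t}{t}\,\psi^2&\ge1.2(1+\sigma)\psi-0.36(1-\sigma^2),\\
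\frac1c(\psi-\bar\psi)^2&\ge-1.2\,\sigma(\psi-\bar\psi)-0.36\,c\,\sigma^2 .
\end{align*}
Multiply the last two lines by $\sigma^2$, integrate, and add the first. Since $\int\sigma^2=1/3$, $\int\sigma^3=0$, and $\int\sigma^4=1/5$, the result is
\begin{equation}\label{eq:Elow}
\mathcal E_{ij}\ge2\int\mu\psi-0.293-0.072\,c .
\end{equation}

Next, for any vector $v$, the eigenvalues of $e_jv^\top+ve_j^\top$ are at least $e_j^\top v-\|v\|$. The matrix $M_i(t)$ is positive semidefinite with trace one, so $2e_j^\top M_i(t)v\ge e_j^\top v-\|v\|$. With $v=e_j-\mu\ell_{ij}x_i$, this reads
\[
2M_i(t)_{jj}-2c\mu(1-\psi)\ge1-c\mu-\sqrt{1-c\mu(2-\mu)} .
\]
Use $\sqrt{1-a}\le1-a/2-a^2/8$ for $a=c\mu(2-\mu)\in[0,1]$, divide by $c$, and integrate:
\begin{equation}\label{eq:Glow}
\frac{2G_{ij}}c\ge2\int\mu(1-\psi)-\frac12\int\mu^2+\frac c8\int\mu^2(2-\mu)^2 .
\end{equation}
When Eqs.~\eqref{eq:Elow} and~\eqref{eq:Glow} are added, $\psi$ cancels. Applying Jensen's inequality to the last integral, we find
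\[
\mathcal E_{ij}+\frac{2G_{ij}}c\ge\left(1.8-\frac{377}{750}-0.293\right)+c\left(\frac18\Bigl(\frac{298}{375}\Bigr)^2-0.072\right).
\]
The first bracket equals $3013/3000$. The second is positive, because $298/375>0.79$ and $0.79^2/8>0.078$. This proves Eq.~\eqref{eq:local}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chain}}\label{app:chain}
\begin{proof}
Let $\tilde U=U+e_1e_m^\top$ be the cyclic shift, and let $\circ$ denote the entrywise product. We write $A\approx A'$ if $\|A-A'\|_F^2/p\to0$ as $\varepsilon\to0$.

\paragraph{The correlation matrix.}
Let $\mathcal V=\mathbb R^m\otimes1_k^\perp$. Since $B=HBH$, the matrix $\Gamma_0$ vanishes on $\mathcal V^\perp$. On $\mathcal V$, its eigenvalues lie between $(1-2\delta)\delta^{-4}$ and $(1+2\delta)\delta^{-4m}$. Hence $\|\Gamma_0^+\|_{\op}\le2\delta^4\le1/2$.

The matrix $\Gamma_0$ commutes with the simultaneous cyclic rotation of all clusters. The diagonal of $(\Gamma_0^+)^2$ is therefore constant on each cluster, with $0<\theta_l\le1/4$. So $\Sigma$ is positive definite with unit diagonal. Its eigenvalues on $\mathcal V^\perp$ are $k(1-\theta_l)$, and the spectral claims follow. Moreover,
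\[
\Gamma=\Gamma_0+\diag(\nu_1,\ldots,\nu_m)\otimes J_k/k,\qquad\nu_l=[k(1-\theta_l)]^{-1/2}\le1 .
\]
Rescale the columns of $\Gamma$ by setting $\tilde\Gamma=\delta\,\Gamma\Delta^{-2}$. Direct multiplication gives
\begin{equation}\label{eq:shift}
\tilde\Gamma=U\otimes B+E,\qquad\|E\|_{\op}\le2\delta,
\end{equation}
where $E=\delta I_m\otimes H+\delta^4U^\top\otimes B^\top+\diag(\nu_l\delta^{4l+1})\otimes J_k/k$. The rescaling changes neither $\Pi_S^*$ nor the normalized columns.

\paragraph{GD for the centering and Paley links.}
In both cases $B^\top B=H$, so $Q=\tilde U\otimes(B+J_k/k)$ is orthogonal. Denote its columns by $q_i$. The matrix $Q-U\otimes B$ has rank at most $k+m-1$.

Fix $S$, and choose an orthonormal basis of $\mathbb R^S$ in which all but at most $k+m-1$ vectors $v$ lie in the kernel of this matrix. For those in the kernel, $Qv=\tilde\Gamma v-Ev$, and hence $\|(I_p-\Pi_S^*)Qv\|\le2\delta$. Summing over the basis gives
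\[
\sum_{i\in S}\|(I_p-\Pi_S^*)q_i\|^2\le k+m-1+4p\delta^2\le k+m .
\]
Lemma~\ref{lem}(c) now yields $\sum_i(1-q_i^\top M_iq_i)\le p\varepsilon$. Since $2q_i^\top M_iq_i-1\le\|M_i\|_F^2\le1$,
\begin{equation}\label{eq:pure}
s\ge1-2\varepsilon,\qquad\|G-(Q\circ Q)^\top\|_F^2\le\sum_i\|M_i-q_iq_i^\top\|_F^2\le2p\varepsilon .
\end{equation}
For the centering link, this gives $G\approx\tilde U^\top\otimes I_k$. For the Paley link, every entry of $Q\circ Q$ is at most $4/k$, so $\|G\|_F^2/p\le4\varepsilon+8/k\le6\varepsilon$. Thus $G\approx0$ and $\R_*\ge1-8\varepsilon$.

\paragraph{GD for the Laplacian link.}
The eigenvalues of $K$ are $4\sin^2(\pi j/k)$. Order a real orthonormal eigenbasis $f_1,\ldots,f_k$ by decreasing eigenvalue, and let $F_d$ project onto the span of its first $d$ vectors. Because $k$ is odd, for even $d$ with $0<d<k$ this span consists of $d$ consecutive Fourier frequencies. Their eigenvalues are strictly larger than the remaining ones.

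Fix such a $d$ and a set $T$ of at least $d$ coordinates. A $d\times d$ submatrix of the Fourier matrix with consecutive frequencies is a rescaled Vandermonde matrix with distinct nodes. Hence $F_d$ maps $\mathbb R^T$ onto the range of $F_d$, and it has a right inverse $V$ with values in $\mathbb R^T$. For $a\le d$, the vector $v=VB^+f_a$ satisfies
\[
Bv=f_a+B(I_k-F_d)VB^+f_a\longrightarrow f_a\qquad(n\to\infty),
\]
by the eigenvalue gap. There are finitely many choices of $T$, $d$, and $a$. By Eq.~\eqref{eq:shift}, we may thus fix $n$ and then $\delta$ so that $\|\tilde\Gamma(e_l\otimes v)-e_{l+1}\otimes f_a\|^2\le1/p$ for all of them and all $l<m$.

Let $n_l(S)$ be the number of elements of $S$ in cluster $l$, and define the projection
\[
\Pi'_S=\sum_{l=1}^m(\tilde Ue_l)(\tilde Ue_l)^\top\otimes F_{n_l(S)} .
\]
Its range has the orthonormal basis $\tilde Ue_l\otimes f_a$, $a\le n_l(S)$. These vectors lie within squared distance $1/p$ of the range of $\Pi_S^*$, with at most $k$ exceptions for $l=m$ and at most one for each $l<m$. Both projections have rank $|S|$, so
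\[
\|\Pi_S'-\Pi_S^*\|_F^2=2\tr\bigl(\Pi_S'(I_p-\Pi_S^*)\bigr)\le2(k+m).
\]
By symmetry, the Shapley value of $\Pi'$ for a predictor $i$ in cluster $l$ is $M_i'=(\tilde Ue_l)(\tilde Ue_l)^\top\otimes I_k/k$, and $\|M_i'\|_F^2=1/k$. Apply Eq.~\eqref{eq:bessel} and Jensen's inequality to $\Pi^*-\Pi'$:
\[
\sum_i\|M_i-M_i'\|_F^2\le\I\bigl[\|\Pi_S^*-\Pi_S'\|_F^2\bigr]\le2p\varepsilon .
\]
Therefore $s\le4\varepsilon+2/k\to0$, and $G\approx0$.

\paragraph{RW, GCD, and GCD-MAP.}
Every entry of $\Sigma^{1/2}$ is at most $2\delta^4+k^{-1/2}$ in absolute value. Since CorPA is doubly stochastic, $\mathrm{CorPA}\approx0$.

Let $b$ be the common column norm of $B$, so that $b^2=\|B\|_F^2/k\ge1/k$. The matrix $A_B=\tilde U\otimes(B\circ B)/b^2$ is doubly stochastic. Outside the last cluster, Eq.~\eqref{eq:shift} shows that corresponding normalized columns of $\tilde\Gamma$ and $U\otimes B$ are within distance $4\delta\sqrt k$. Their entrywise squares are then within $\ell_1$ distance $8\delta\sqrt k$. Consequently,
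\[
\sum_{i,j}|\mathrm{RegPA}_{ij}-(A_B)_{ij}|\le8p\delta\sqrt k+2k\le10k .
\]
This gives $\mathrm{RegPA}\approx A_B$ and $\|r-1_p\|_1\le10k$. The row-sums are constant on clusters, so $\|r-1_p\|_\infty\le10$. The bias term in Eq.~\eqref{eq:decomp} is thus at most $50/m$.

Projection onto a closed convex set containing $A_B$ does not increase the distance to $A_B$. The MAP limit therefore also satisfies $A^{\mathrm{MAP}}\approx A_B$.

For the centering link, $A_B\approx\tilde U\otimes I_k$. For the Paley link, the entries of $A_B$ are at most $1/(k-1)$, so $A_B\approx0$. For the Laplacian link, $B\to F_2$ as $n\to\infty$. The matrix $F_2$ has squared column norms $2/k$ and entries at most $2/k$ in absolute value. For large $n$ the entries of $A_B$ are therefore at most $3/k$, and again $A_B\approx0$.

\paragraph{GCD-SK.}
A nonnegative square matrix has total support if it is nonzero and each positive entry belongs to a permutation along which all entries are positive. For such a matrix, the SK iteration converges to the unique doubly stochastic matrix obtainable by positive row and column scalings~\citep{sinkhorn1967}.

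For any $\Sigma$, the matrix $\Gamma\circ\Gamma$ is symmetric with positive diagonal, so transpositions show that it has total support. RegPA is a column scaling of it. By uniqueness the SK limit is symmetric, and hence
\begin{equation}\label{eq:SK}
A^{\mathrm{SK}}_{ij}=d_id_j\gamma_{ij}^2\qquad\text{with}\quad0<d_i\le1/\gamma_{ii}.
\end{equation}
The upper bound holds because $A^{\mathrm{SK}}_{ii}\le1$.

In cluster $l$ we have $\gamma_{ii}\ge(1-1/k)\delta^{-4l}$, and the other entries of $\Gamma$ within that cluster are at most $\delta^{-4l}/k$ in absolute value. The block linking it to a neighboring cluster $l'$ is $\delta^{1-2l-2l'}$ times $B$ or $B^\top$, and all remaining blocks vanish. Thus
\[
\sum_{j\ne i}A^{\mathrm{SK}}_{ij}\le\sum_{j\ne i}\frac{\gamma_{ij}^2}{\gamma_{ii}\gamma_{jj}}\le\frac1{k-1}+5\delta^2,
\]
and $A^{\mathrm{SK}}\approx I_p$ for every link.

For $m\ge3$, the permutation matrices $I_m$, $\tilde U$, and $\tilde U^\top$ have disjoint supports. Substituting the limits of $s$, $G$, and the reallocation matrices into Eq.~\eqref{eq:decomp} gives Table~\ref{tab:chain}.

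\paragraph{Kendall's $\tau$ for the Paley link.}
Here $\tau$ is the average of $\sgn(\hat D_i-\hat D_{i'})\sgn(D_i-D_{i'})$ over pairs $i<i'$. Write $u=\xi/\|\xi\|$ with $\xi$ standard normal, and let
\[
\zeta_{ii'}(\xi)=\sgn\bigl((q_i^\top\xi)^2-(q_{i'}^\top\xi)^2\bigr).
\]
We have $\E(\xi^\top(M_i-q_iq_i^\top)\xi)^2=2\|M_i-q_iq_i^\top\|_F^2$, whose average over $i$ is at most $4\varepsilon$ by Eq.~\eqref{eq:pure}. The argument of $\zeta_{ii'}$ is a difference of two independent $\chi_1^2$ variables, so it has a fixed continuous distribution. Therefore the probability that $\sgn(D_i-D_{i'})\ne\zeta_{ii'}$, averaged over pairs, tends to zero.

A reallocation rule depends on $\xi$ only through the vector $|\xi|$ of absolute values. It remains to show that $\E[\zeta_{ii'}\mid|\xi|]\to0$ in mean square, uniformly over pairs. Let $\Omega$ be a diagonal matrix of independent uniform signs, independent of $\xi$. This mean square equals $\E[\zeta_{ii'}(\xi)\zeta_{ii'}(\Omega\xi)]$.

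Given $\Omega$, the vectors $[q_i,q_{i'}]^\top\xi$ and $[q_i,q_{i'}]^\top\Omega\xi$ are jointly normal with identity covariances. Their cross-covariance $W=[q_i,q_{i'}]^\top\Omega[q_i,q_{i'}]$ satisfies
\[
\E\|W\|_F^2=\sum_j(Q_{ji}^2+Q_{ji'}^2)^2\le16/k .
\]
The conditional expectation of $\zeta_{ii'}(\xi)\zeta_{ii'}(\Omega\xi)$ is a fixed bounded function of $W$. As $W\to0$, the joint density converges in $L^1$ to the product density, so this function tends to $(\E\zeta_{ii'})^2=0$. This completes the proof.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:minimax} and~\ref{cor:others}}\label{app:cors}
\begin{proof}
For large $p$, Bertrand's postulate gives a prime $k\in(2\sqrt p,4\sqrt p]$. Take $m=\lfloor p/k\rfloor$ chained clusters, so that $\varepsilon=O(\log p/\sqrt p)$. Append $p-mk<k$ predictors that are uncorrelated with all others.

For block-diagonal $\Sigma$, the matrices $M_i$, $G$, RegPA, and $A^{\mathrm{SK}}$ are computed block by block. By Eq.~\eqref{eq:frob}, the corresponding risks are averages of the block risks, weighted by block size. The argument for MAP applies with $A_B\oplus I_{p-mk}$ in place of $A_B$.

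The Paley link now gives $\R_*\ge1-O(\log p/\sqrt p)$. Together with Propositions~\ref{prop:decomp} and~\ref{prop:RW}, this proves Corollary~\ref{cor:minimax}, after enlarging $C$ to cover small $p$. The centering link gives risks $2-o(1)$ for GCD-MAP, GCD-SK, and $w^2$. These match the upper bound in Proposition~\ref{prop:decomp}.

For GCD, the row-sums are nonnegative and total $p$, so $\|r-1_p\|^2\le p(p-1)$. The first term in Eq.~\eqref{eq:frob} is at most $s+\|\mathrm{RegPA}\|_F^2/p\le2$. Hence $\R(\mathrm{GCD})\le(p+3)/2$.

Conversely, take $p-1$ unit vectors with common correlation $\rho\in(0,1)$, and let their normalized sum be the first predictor. The kernel of the resulting correlation matrix $\Sigma_0$ is spanned by $v=(v_1,-1,\ldots,-1)^\top$, where $v_1^2=(p-1)(1+(p-2)\rho)$. For $\Sigma=(1-\epsilon)\Sigma_0+\epsilon I_p$, we have $\sqrt\epsilon\,\Gamma\to vv^\top/\|v\|^2$ as $\epsilon\to0$. Thus $r_1\to pv_1^2/\|v\|^2$, which tends to $p-1$ as $\rho\to1$. By Eq.~\eqref{eq:decomp}, the worst-case risk is at least $(p-2)^2/(2p)\ge p/2-2$.
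\end{proof}

\subsection{Proof of Proposition~\ref{prop:corr}}\label{app:corr}
\begin{proof}
Both convex sets used by MAP contain $G$, so no projection increases the distance to $G$. The limit has unit row-sums, and Eq.~\eqref{eq:decomp} gives the first inequality.

For the second, write $A=\mathrm{RegPA}$. Jensen's inequality gives $\gamma_{ii}\ge\Sigma_{ii}^{-1/2}=1$, so $d_i\le1$ in Eq.~\eqref{eq:SK}. The unit row-sums of $A^{\mathrm{SK}}$ then give $1/d_i=\sum_j\gamma_{ij}^2d_j\le\VIF_i$. Hence $-\log\VIF_{\max}\le\log d_i\le0$.

On the common support of the two matrices, $A_{ij}^{\mathrm{SK}}/A_{ij}=d_id_j\VIF_j$. Their column-sums agree and $\sum_i(1-r_i)=0$, so
\[
\sum_{i,j}(A_{ij}^{\mathrm{SK}}-A_{ij})\log\frac{A_{ij}^{\mathrm{SK}}}{A_{ij}}=\sum_i(1-r_i)\log d_i\le\frac12\|r-1_p\|_1\log\VIF_{\max}.
\]
For probability vectors $a$ and $a'$, Pinsker's inequality bounds the sum of the two Kullback--Leibler divergences below by $\|a-a'\|_1^2\ge2\|a-a'\|^2$. Applying this to each column gives
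\[
\frac1p\|A^{\mathrm{SK}}-A\|_F^2\le\frac14\,\bar b\log\VIF_{\max}.
\]
The claim follows from Eq.~\eqref{eq:frob} and the triangle inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cond}}\label{app:cond}
\begin{proof}
Put $\Lambda=1+\log\kappa$ and fix a nonempty proper subset $S$. Obtain $\Sigma_0$ from $\Sigma$ by setting the entries between $S$ and $S^c$ to zero, and let $W=\Sigma^{1/2}\Sigma_0^{-1/2}$. The columns of $W$ indexed by $S$ form an orthonormal basis of the range of $\Pi_S$, and likewise for $S^c$.

Let $\rho_a$ be the canonical correlations between the two groups of predictors. Then $\sum_a\rho_a^2=\tr(\Pi_S\Pi_{S^c})$, and the eigenvalues of $W^\top W$ are $1\pm\rho_a$ and possibly $1$. These eigenvalues are at least $1/\kappa$, so $1-\rho_a^2\ge1/\kappa$.

As a product of two positive-definite matrices, $W$ has positive eigenvalues. Hence $\tr W\ge p+\log\det W$. Using $-\log(1-x)\le x-x\log(1-x)$ on $[0,1)$, we obtain
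\begin{align*}
\sum_{i\in S}\|(I_p-\Pi_S)e_i\|^2+\sum_{i\in S^c}\|(I_p-\Pi_{S^c})e_i\|^2
&\le\|W-I_p\|_F^2=2p-2\tr W\\
&\le-\sum_a\log(1-\rho_a^2)\le\Lambda\tr(\Pi_S\Pi_{S^c}).
\end{align*}
Furthermore, $\Pi_S+\Pi_{S^c}-I_p=Y_S+Y_{S^c}$, so
\[
\tr(\Pi_S\Pi_{S^c})=\tfrac12\|\Pi_S+\Pi_{S^c}-I_p\|_F^2\le\|Y_S\|_F^2+\|Y_{S^c}\|_F^2 .
\]
Apply $\I$ and Lemma~\ref{lem}(a,b). With $\bar g=\tr(G)/p$, this gives $1-\bar g\le\Lambda(1-s)$. Therefore
\[
1-\R_*=1-s+\frac1p\|G\|_F^2\ge\frac{1-\bar g}{\Lambda}+\bar g^2\ge\frac{1-\bar g+\bar g^2}{\Lambda}\ge\frac3{4\Lambda}.
\]

For the converse, use the Paley link with $m=k$. By Proposition~\ref{prop:chain}, the logarithm of the condition number is at most $17k\log k$, and $\R_*\ge1-O(\log k/k)$. Choose a prime $k$ between $x/2$ and $x$, where $x=\log\kappa/(17\log\log\kappa)$. For large $\kappa$ we have $17k\log k\le\log\kappa$ and $\log k/k=O((\log\log\kappa)^2/\log\kappa)$, as required.
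\end{proof}

\end{document}
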